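# Noiseless Power Spectra Separation in Polynomial Time Under a Vanishing Scattering Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*—Separating $K$ power spectra sampled at $F$ frequencies amounts to recovering a column-stochastic matrix $S$ from $G=BS$. Fu, Sidiropoulos and Ma proved that a convex self-dictionary criterion does this exactly when the data are noiseless and have no repeated columns, $B$ has full column rank, and each emitter is alone at some frequency. We keep the noiseless full-rank model, allow repeated columns, and relax the last assumption. It suffices that the columns of $S$ generate every nonnegative vector within distance $100K^{4/9}(\ln F)^{1/3}$ of the all-one vector. A deterministic polynomial-time algorithm based on linear programming then returns $S$ exactly, up to the order of its rows. For $\ln F=o(K^{1/6})$, the required uniform purity level drops from $1$ to $(1+O(K^{-1/9}\ln^{2/3}F))/\sqrt{K-1}$, whereas at level $1/\sqrt{K-1}$ the spectra need not be identifiable. The gain is asymptotic in $K$, and no practical efficiency is claimed.**

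***Index Terms*—Spectra separation, nonnegative matrix factorization, self-dictionary optimization, sufficiently scattered condition, linear programming.**

## I. Introduction

Sensors that listen to a shared band observe mixtures of the power spectra of several emitters. Unmixing them is useful in cognitive radio and radio astronomy, and the same factorization problem arises in hyperspectral imaging and topic modeling. A basic question is how strongly the spectra may overlap before exact separation stops being computationally tractable.

Most guarantees assume *local dominance*, also called separability: every emitter has a frequency to itself. The problem is then solvable in polynomial time [2]. Fu, Sidiropoulos and Ma [1, Theorem 1] showed under this assumption that the mixed-norm self-dictionary criterion of [3], [4] is exact. Related work treats noise, repeated columns and memory cost [5]–[9], but retains the assumption.

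Identifiability needs much less. The *uniform purity level* $\gamma$ of [10] equals $1$ under local dominance, yet volume minimization (VolMin) identifies the factors whenever $\gamma>1/\sqrt{K-1}$ [10], [11], and it does so robustly [12]. VolMin is nonconvex, however, and so is its dual formulation [13]. The inscribed-ellipsoid criterion [14] is convex and exact in the same range, but it enumerates the facets of the data hull, which can be exponentially many. Polynomial-time methods are available under other hypotheses, such as suitably filled faces in general position [15] or random sparse coefficients [16]. We know of no published polynomial-time guarantee of exact recovery from a purity bound below $1$ alone.

*Contributions:* We extend the exact recovery guarantee of [1] to purity levels within a factor $1+O(K^{-1/9}\ln^{2/3}F)$ of the identifiability threshold, for noiseless data, a full-column-rank mixing matrix and $\ln F=o(K^{1/6})$. When $F$ is polynomial in $K$, the relative margin may thus vanish as a power of $K$ while the running time remains a fixed polynomial. The algorithm is deterministic, and the data need not be random or in general position.

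Several ingredients are borrowed. Maximizing a volume in the polar of the data hull, and the resulting need for a center, appear in [13]. Our local search adapts the barycentric spanner algorithm [17]. Data columns are used to steer linear programs (LPs) in [16]. We also use multiplicative weights [18] and a classical Gaussian estimate for polytopes with few vertices [19]. The main new step is Lemma 4, which shows that a merely *local* volume maximum indicates how to move toward the unknown center.

*Notation:* $\mathbf 1$ is the all-one vector, $e_k$ is the $k$th unit vector, $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean norm. The $f$th column of $S$ is $s_f$. Its $k$th row, regarded as a vector in $\mathbb R^F$, is $S_k$. Entries of $c\in\mathbb R^F$ are written $c(f)$ or $c_f$, and $\mathrm{cone}(S)=\{Sw: w\ge0\}$.

## II. Problem Statement

### A. Signal Model

After noise removal and column normalization, the measured spectra obey [1, (8)–(9)]

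$$G=BS,\qquad S\ge0,\qquad \mathbf 1^TS=\mathbf 1^T,\qquad \mathrm{rank}(B)=K, \tag{1}$$

where $B\in\mathbb R^{N\times K}$, $S\in\mathbb R^{K\times F}$ and $K\ge2$. We omit the bars used in [1]. Local dominance reads as follows.

**(A1)** Each of $e_1,\dots,e_K$ is a column of $S$.

By [1, Theorem 1], if (A1) holds and the columns of $G$ are distinct, then for $q>1$ the nonzero rows of the solution of

$$\min_C\ \sum_{f}\|C_{f,:}\|_q\quad\text{s.t.}\quad G=GC,\quad \mathbf 1^TC=\mathbf 1^T,\quad C\ge0 \tag{2}$$

are the rows of $S$. Every feasible $C$ has a nonzero row for each vertex of the data hull. A different procedure is therefore necessary as soon as the hull has more than $K$ vertices.

### B. A Weaker Condition

For $\rho>0$, consider the following condition.

**(A2)** Every $x\ge0$ with $\|x-\mathbf 1\|\le\rho$ belongs to $\mathrm{cone}(S)$.

Condition (A1) implies (A2) for every $\rho$. The two are equivalent when $\rho\ge\sqrt{K-1}=\|e_k-\mathbf 1\|$.

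For $\rho\le\sqrt{K-1}$, (A2) is the expanded sufficiently scattered condition studied in [12]. Indeed, for nonzero $x\ge0$,

$$\min_{t\ge0}\|tx-\mathbf 1\|^2=K-(\mathbf 1^Tx)^2/\|x\|^2 .$$

The uniform purity level is the largest $\gamma\le1$ such that the convex hull of the $s_f$ contains all points of the unit simplex of norm at most $\gamma$. Hence, in this range,

$$\text{(A2)}\iff \gamma\ge (K-\rho^2)^{-1/2}. \tag{3}$$

*Remark 1:* Radius $\rho=1$, that is, $\gamma=1/\sqrt{K-1}$, does not ensure identifiability for $K\ge3$. Take an orthogonal matrix $O$ that fixes $\mathbf 1$ and is not a permutation. Let $S$ list the vertices of the intersection of the unit simplex with its image under $O$. Then $I\cdot S=O\cdot(O^TS)$ gives two different factorizations, both satisfying (1) and (A2) with $\rho=1$.

## III. Proposed Approach

Under (A2), $S$ has rank $K$. Thus $K=\mathrm{rank}(G)$ is known, and $S_1,\dots,S_K$ form a basis of the row space $\mathcal L\subseteq\mathbb R^F$ of $G$.

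The motivation is as follows. Near $\mathbf 1$, the set $\mathrm{cone}(S)$ coincides with the nonnegative orthant, so its supporting hyperplanes there reveal the spectra. To reach this region, we seek frequency weights $w$ with $Sw\approx\mathbf 1$, together with short displacements leading from there to the boundary. Since $Sw$ is not observable, the weights are adjusted by a computable score.

### A. Local Volume Search

Call $w\in\mathbb R^F$ *admissible* if $\sum_fw_f=K+1$ and $w_f\ge1/F$ for all $f$. Define

$$\langle c,c'\rangle_w=\sum_fw_f\,c(f)c'(f),\qquad \mathcal P_w=\{c\in\mathcal L:\ c\ge0,\ \langle c,\mathbf 1\rangle_w=1\},$$

and let $\|\cdot\|_w$ be the associated norm. The set $\mathcal P_w$ is a polytope.

The search maintains linearly independent vertices $c_1,\dots,c_r$ of $\mathcal P_w$. They determine three objects:

- the dual basis $\phi_1,\dots,\phi_r$ of their span, so that $\langle c_l,\phi_m\rangle_w$ is $1$ for $l=m$ and $0$ otherwise;
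- the orthogonal complement $E$ of their span in $\mathcal L$, which has dimension $d=K-r$;
- for each $f$, the vector $\chi_f\in E$ with $\langle c,\chi_f\rangle_w=c(f)$ for all $c\in E$.

The *score* of frequency $f$ is

$$g_f=\Big(1+\frac1K\Big)\sum_{m=1}^rc_m(f)+\frac14\|\chi_f\|_w^2+\frac{3d}{4K}. \tag{4}$$

---
**Algorithm 1: Local Volume Search.**

**input:** $G$; admissible $w$; an integer $L\ge1$.

Start from the empty list. Apply the following moves until none is available.

- (M1) If $\|\phi_m\|_w>2L$, delete $c_m$.
- (M2) If a vertex $c$ of $\mathcal P_w$ has $|\langle c,\phi_m\rangle_w|>1+1/K$, replace $c_m$ by $c$.
- (M3) If a vertex $c$ of $\mathcal P_w$ has $|\langle c,\chi_f\rangle_w|>2\|\chi_f\|_w/L$ for some $f$, append $c$.

**output:** the score $g$; the *probes* $\psi_m=\frac{K}{K+1}\,w\circ\phi_m$ for $m=1,\dots,r$.

---

### B. A Self-Dictionary Linear Program

Given the probes, we solve

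$$\min_{z,\ h_m^\pm\in\mathbb R^F}\ \mathbf 1^Tz\quad\text{s.t.}\quad Gh_m^\pm=G(z\pm\psi_m),\quad h_m^\pm\ge0,\quad m=1,\dots,r. \tag{5}$$

An optimal solution defines the faces $\mathcal F_m^\pm=\{c\in\mathcal P_w: c^Th_m^\pm=0\}$.

We extract $K$ vectors from these faces, one at a time. Choose a nonzero $\phi\in\mathcal L$ orthogonal to those already extracted. Maximize and minimize $\langle c,\phi\rangle_w$ over every nonempty face, and extract an optimal vertex whose value is nonzero.

The resulting $\hat c_1,\dots,\hat c_K$ form a basis of $\mathcal L$, so $\mathbf 1=\sum_k\alpha_k\hat c_k$ for a unique $\alpha$. If $\alpha>0$, the matrix $\hat S$ with rows $\alpha_k\hat c_k$ is called a *candidate*. If any step fails, no candidate is produced.

### C. Reweighting and Recovery Guarantee

Put

$$\rho_0=100K^{4/9}(\ln F)^{1/3},\qquad \delta=\rho_0^2/K,\qquad \kappa=7000\ln F. \tag{6}$$

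When $\delta<1$, choose integers $L_1,L_2$ with

$$40\kappa\delta^{-3/2}\le L_1\le41\kappa\delta^{-3/2},\qquad \rho_0/13\le L_2\le\rho_0/12, \tag{7}$$

and set $H=15L_1^2KF$, $\eta=1/(3KH^2)$ and $T=3KF/\eta$. The search at scale $L_1$ supplies short probes. The more accurate search at scale $L_2$ limits the total size of the large entries of $Sw$.

---
**Algorithm 2: Power Spectra Separation Without Local Dominance.**

**input:** $G$.

1. If the convex hull of the columns of $G$ has exactly $K$ vertices, return the barycentric coordinates of the columns.
2. Let $p^1=\mathbf 1/F$. For $t=1,\dots,T$:
   - Set $w^t=Kp^t+\mathbf 1/F$.
   - Run Algorithm 1 with $(w^t,L_1)$ and with $(w^t,L_2)$, obtaining scores $g^{t,1}$ and $g^{t,2}$.
   - Apply Section III-B to the probes of the first run, and store the candidate if there is one.
   - Let $g^t=g^{t,1}+4L_1^2g^{t,2}$. Round its entries down to multiples of $1/(3K)$, obtaining $\tilde g^t$.
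   - Let $p^{t+1}$ be the probability vector proportional to $p^t\circ(\mathbf 1+\eta\tilde g^t)$.

**output:** a stored candidate that maximizes $\det(\hat S\hat S^T)$.

---

**Theorem 1:** *Under the model (1), suppose that (A2) holds with*

$$\rho\ge100K^{4/9}(\ln F)^{1/3}.$$

*Then Algorithm 2 returns $S$ exactly, up to a permutation of its rows. The algorithm is deterministic, and for rational $G$ it runs in time polynomial in the bit length of $G$.*

The proof is given in Appendix A. Once $S$ is known, $B=GS^T(SS^T)^{-1}$.

**Corollary 1:** *Under (1), suppose that $\delta=10^4K^{-1/9}(\ln F)^{2/3}\le1/2$. Then the conclusion of Theorem 1 holds whenever $\gamma\ge(1+\delta)/\sqrt{K-1}$.*

This follows from (3), because $(1-\delta)^{-1/2}\le1+\delta$ for $\delta\le1/2$. By Remark 1, when $\ln F=o(K^{1/6})$ the purity requirement is optimal up to a factor $1+o(1)$, even among methods with unlimited running time.

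*Remark 2:* Theorem 1 covers every instance of [1, Theorem 1], and under (A1) the dominant frequencies are read off from the unit columns of the output. The hypothesis is strictly weaker than (A1) only when $\rho_0<\sqrt{K-1}$. With our unoptimized constants, this requires $K$ to exceed about $10^{36}\ln^6F$. The theorem is thus a statement about computational complexity.

*Remark 3:* Nonnegativity of $B$ is never used. After stacking real and imaginary parts, the theorem also applies to the under-determined model [1, (16)], provided that its Khatri–Rao factor has rank $K$.

## IV. An Example With Heavy Overlap

The hypothesis can hold while every emitter has a vanishing share at every frequency. Split the emitters into groups $Z$ of size $n\ge2$, with indicator vectors $\mathbf 1_Z$. Let the columns of $S$ be all the vectors $\mathbf 1_Z/n$ and $(e_k+\mathbf 1_Z)/(n+1)$. Then $F\le K^2$, and no entry of $S$ exceeds $2/(n+1)$.

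We verify (A2) for $\rho=\sqrt K/(3n^{3/2})$. Given $x\ge0$ with $\|x-\mathbf 1\|\le\rho$, put

$$m_Z=\min_{k\in Z}x_k,\qquad M=\sum_Zm_Z,\qquad v=x-\sum_Zm_Z\mathbf 1_Z\ge0 .$$

By the Cauchy–Schwarz inequality,

$$M\ge\frac Kn-\rho\sqrt{K/n}\ge\frac{2K}{3n},\qquad \mathbf 1^Tv=\mathbf 1^Tx-nM\le2\rho\sqrt{nK}=\frac{2K}{3n}.$$

Therefore

$$x=\sum_{k,Z}\frac{v_km_Z}{M}(e_k+\mathbf 1_Z)+\Big(1-\frac{\mathbf 1^Tv}{M}\Big)\sum_Zm_Z\mathbf 1_Z\in\mathrm{cone}(S).$$

For $K=n^{28}$ we have $\rho=K^{25/56}/3$, and $25/56>4/9$. Theorem 1 thus applies for all large $n$, although every entry of $S$ is below $2K^{-1/28}$.

## V. Conclusion

In the noiseless full-rank model, exact spectra separation in polynomial time does not require local dominance. A scattering radius of order $K^{4/9}(\ln F)^{1/3}$ suffices, compared with $\sqrt{K-1}$ under local dominance. We do not claim that the exponent $4/9$ is optimal. Noise, practical constants and decentralized implementation are not addressed here.

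## Appendix A: Proof of Theorem 1

Condition (A2) persists when $\rho$ decreases, so we take $\rho=\rho_0$. Note that $F\ge K\ge2$ and $\rho>1$.

### A. Preliminaries

Part (c) of the first lemma is the VolMin identifiability argument of [10], [11], included for completeness.

**Lemma 1:** *Let $S^Ty\ge0$, and let $x\ge0$.*

*(a) If $\|x-\mathbf 1\|\le\rho$, then $y^Tx\ge0$.*

*(b) If $\|x-\mathbf 1\|<\rho$ and $y^Tx=0$, then $y\ge0$.*

*(c) If $Y\in\mathbb R^{K\times K}$ and $YS$ is column-stochastic, then $|\det Y|\le1$, with equality only for permutation matrices.*

*Proof:* Part (a) holds because $x\in\mathrm{cone}(S)$. For (b), apply (a) to $x+te_k$ with small $t>0$.

For (c), we may assume that $Y$ is nonsingular. Since $S$ has rank $K$, we have $\mathbf 1^TY=\mathbf 1^T$. For each row $y_k$ of $Y$, part (a) with $x=\mathbf 1-y_k/\|y_k\|$ gives $\|y_k\|\le\mathbf 1^Ty_k$. The Hadamard and AM–GM inequalities yield

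$$|\det Y|\le\prod_k\|y_k\|\le\prod_k\mathbf 1^Ty_k\le1 .$$

Equality forces $\|y_k\|=\mathbf 1^Ty_k=1$. Then $y_k\ge0$ by (b), so each $y_k$ is one of $e_1,\dots,e_K$. ∎

**Lemma 2:** *Algorithm 1 stops after $O(K^2\log(LF))$ moves. Its score satisfies $0\le g_f\le3KF$ and $w^Tg\le K+1$.*

*Proof:* Consider $L^r$ times the $r$-dimensional volume, in $\|\cdot\|_w$, of the parallelepiped spanned by the list. This potential starts at $1$.

The distance from $c_m$ to the span of the other members is $1/\|\phi_m\|_w$. The distance from any $c$ to that span is at least $|\langle c,\phi_m\rangle_w|/\|\phi_m\|_w$. Hence (M1) more than doubles the potential, and (M2) multiplies it by more than $1+1/K$. In (M3), the new vector is at distance more than $2/L$ from the current span, so the potential more than doubles. In particular, linear independence is preserved.

Each $c\in\mathcal P_w$ has $c(f)\le1/w_f\le F$, and so $\|c\|_w^2\le F$. The potential is therefore at most $(L\sqrt F)^K$, which bounds the number of moves.

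Let $b_1,\dots,b_d$ be an orthonormal basis of $E$. Then $\chi_f=\sum_jb_j(f)b_j$, and

$$\ell_f:=\|\chi_f\|_w^2=\sum_jb_j(f)^2,\qquad \sum_fw_f\ell_f=d. \tag{8}$$

Thus $\ell_f\le KF$, and $g_f\le(K+1)F+KF/4+3/4\le3KF$. Finally,

$$w^Tg=\Big(1+\frac1K\Big)r+\frac d4+\frac{3d(K+1)}{4K}\le K+1 .\qquad∎$$

### B. The Effect of Having Few Frequencies

Call $w^*\ge0$ *balanced* if $Sw^*=\mathbf 1$. In that case $\mathbf 1^Tw^*=K$. For $a\in\mathbb R_+^K$ and a positive semidefinite $\Sigma\in\mathbb R^{K\times K}$, define

$$\nu(a)=\|a\|_\infty+\|a\|_1/\rho^2,$$

$$\Delta(a,\Sigma;w^*)=\frac14\sum_fw_f^*\,s_f^T\Sigma s_f+19K\nu(a)\ln F-\sum_k\sqrt{a_k\Sigma_{kk}} .$$

**Lemma 3:** *For any finitely many pairs $(a^i,\Sigma^i)$ and coefficients $\lambda_i\ge0$, there is a balanced $w^*$ with $\sum_i\lambda_i\Delta(a^i,\Sigma^i;w^*)\ge0$.*

*Proof:* Put $a=\sum_i\lambda_ia^i$ and $\Sigma=\sum_i\lambda_i\Sigma^i$. By the triangle inequality for $\nu$ and the Cauchy–Schwarz inequality, the sum in question is at least $\Delta(a,\Sigma;w^*)$. If $a=0$, any balanced vector works, and one exists by (A2). Assume that $a\ne0$.

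Draw $\zeta\sim\mathcal N(0,\Sigma)$ and set

$$x_k=1+\sqrt{a_k/\nu(a)}\ \mathrm{sign}(\zeta_k),$$

where $\mathrm{sign}(0)=0$. Then $0\le x_k\le2$ and $\|x-\mathbf 1\|\le\rho$. For each of the finitely many values of $x$, use (A2) to fix $\omega(x)\ge0$ with $S\omega(x)=x$. We have $\mathbf 1^T\omega(x)=\mathbf 1^Tx\le2K$. Since $\mathbb Ex=\mathbf 1$, the vector $w^*=\mathbb E\,\omega(x)$ is balanced.

Let $\sigma_f^2=s_f^T\Sigma s_f$. Let $M$ be the maximum of $|\zeta^Ts_f|/\sigma_f$ over those $f$ with $\sigma_f>0$, with $M=0$ if there are none. For the other $f$, we have $\zeta^Ts_f=0$ almost surely. A standard normal variable $\xi$ has $\mathbb Ee^{\xi^2/4}=\sqrt2$, so Jensen's inequality gives

$$\mathbb EM^2\le4\ln(\sqrt2F)\le6\ln F.$$

Put $\beta=\sqrt{\pi\nu(a)/2}$. Using $\mathbb E|\zeta_k|=\sqrt{2\Sigma_{kk}/\pi}$ and $\beta M\sigma_f\le\sigma_f^2/4+\beta^2M^2$, we obtain

$$\sum_k\sqrt{a_k\Sigma_{kk}}=\beta\,\mathbb E[\zeta^Tx]\le\mathbb E\sum_f\omega_f(x)\,\beta M\sigma_f\le\frac14\sum_fw_f^*\sigma_f^2+2K\beta^2\,\mathbb EM^2 .$$

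The last term is at most $6\pi K\nu(a)\ln F$, and $6\pi<19$. ∎

### C. The Score Detects Imbalance

Consider a terminated run of Algorithm 1. The following quantities are used only in the analysis:

$$\mu=Sw,\qquad u_m=S\psi_m,\qquad \bar u_k=\max_m|u_{mk}|,$$

with $\bar u=0$ if $r=0$. Thus $\mu_k>0$, $\sum_k\mu_k=K+1$, and $u_{mk}=\frac K{K+1}\langle S_k,\phi_m\rangle_w$. Define the *defect*

$$D=\sum_{k:\,\mu_k\le4}(1-\bar u_k)^2+\sum_{k:\,\mu_k>4}\mu_k .$$

We have $S_k/\mu_k\in\mathcal P_w$. Since (M2) and (M3) are unavailable at all vertices, their reverse inequalities hold throughout $\mathcal P_w$. Hence

$$\bar u_k\le\mu_k,\qquad |\langle S_k,\chi_f\rangle_w|\le2\mu_k\sqrt{\ell_f}/L. \tag{9}$$

The Cauchy–Schwarz inequality gives $u_{mk}^2\le\mu_k\sum_fw_fS_{kf}\phi_m(f)^2$. Divide by $\mu_k$ and sum over $k$. Since (M1) is unavailable,

$$\sum_ku_{mk}^2/\mu_k\le\|\phi_m\|_w^2\le4L^2. \tag{10}$$

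**Lemma 4:** *Let $12L\le\rho$, and put*

$$\mathcal E(L)=K\Big[\frac\kappa L+\Big(\frac{\kappa}{\delta L}\Big)^2\Big].$$

*The run determines a pair $(a,\Sigma)$ such that every balanced $w^*$ satisfies*

$$g^Tw^*\ge K-1+\frac D4-\mathcal E(L)+\Delta(a,\Sigma;w^*). \tag{11}$$

*Proof:* *Step 1: a diagonal identity.* Write $c_m=S^Ty_m$ and $b_j=S^Tz_j$, with $b_j$ as in (8). Put $\Sigma=\sum_jz_jz_j^T$, so that $\ell_f=s_f^T\Sigma s_f$. Let $P$ be the orthogonal projection of $\mathcal L$ onto $E$. Then

$$S_k=\sum_m\langle S_k,\phi_m\rangle_w\,c_m+\sum_j\langle S_k,b_j\rangle_w\,b_j .$$

Comparing the coefficients of $S_k$ in the basis $S_1,\dots,S_K$ gives

$$1=\Big(1+\frac1K\Big)\sum_mu_{mk}y_{mk}+R_k,\qquad |R_k|\le\|PS_k\|_w\sqrt{\Sigma_{kk}}, \tag{12}$$

where $R_k=\sum_j\langle S_k,b_j\rangle_wz_{jk}$.

Let $\epsilon_k=\sum_fw_fS_{kf}\ell_f$. By (8), $\sum_k\epsilon_k=d$. Since $(PS_k)(f)=\langle S_k,\chi_f\rangle_w$, it follows from (9) and the Cauchy–Schwarz inequality that

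$$\|PS_k\|_w^2=\sum_fw_fS_{kf}\langle S_k,\chi_f\rangle_w\le\frac{2\mu_k}{L}\sqrt{\mu_k\epsilon_k}. \tag{13}$$

*Step 2: rescaling the probes.* With the convention $1/0=\infty$, define

$$\theta_k=\begin{cases}\min\{1/\bar u_k,\,3\},&\mu_k\le4\text{ and }\epsilon_k\le6,\\ 0,&\text{otherwise,}\end{cases}\qquad a_k=\theta_k^2\|PS_k\|_w^2 .$$

The vector $\mathbf 1-\theta\circ u_m$ is nonnegative. By (10),

$$\|\theta\circ u_m\|^2\le9\cdot4\cdot4L^2\le\rho^2 .$$

Lemma 1(a) therefore gives $\mathbf 1^Ty_m\ge\sum_k\theta_ku_{mk}y_{mk}$. Summing over $m$ and using (12), we get

$$\Big(1+\frac1K\Big)\sum_m\mathbf 1^Ty_m\ge\sum_k\theta_k-\sum_k\sqrt{a_k\Sigma_{kk}}. \tag{14}$$

*Step 3: the main term.* For $0\le v\le4$,

$$v+\min\{1/v,3\}-2\ge(1-v)^2/4 .$$

Indeed, the left side equals $(1-v)^2/v$ if $v\ge1/3$, and $1+v$ otherwise. For $\mu_k\le4$, apply this with $v=\bar u_k\le\mu_k$. For $\mu_k>4$, use $\mu_k-2\ge\mu_k/4$. Summation gives

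$$\sum_{k:\,\mu_k\le4}\min\{1/\bar u_k,3\}+(K+1)-2K\ge D/4 .$$

At most $d/6$ indices have $\epsilon_k>6$, and each contributes at most $3$ to this sum. Thus

$$\sum_k\theta_k\ge K-1+\frac D4-\frac d2. \tag{15}$$

*Step 4: the error term.* By (13), $a_k\le144\sqrt{\epsilon_k}/L$. Also, $a_k=0$ when $\epsilon_k>6$. Consequently, $\|a\|_\infty\le353/L$ and $\|a\|_1\le144\sqrt{Kd}/L$. Since $19\cdot353<7000$ and $\rho^2=\delta K$,

$$19K\nu(a)\ln F\le\frac{K\kappa}L+\sqrt{Kd}\,\frac{\kappa}{\delta L}\le\mathcal E(L)+\frac d4. \tag{16}$$

For balanced $w^*$ we have $c_m^Tw^*=\mathbf 1^Ty_m$. Combining (4), (14) and (15) yields

$$g^Tw^*\ge K-1+\frac D4+\frac d4+\frac14\sum_fw_f^*\ell_f-\sum_k\sqrt{a_k\Sigma_{kk}} .$$

Together with (16), this proves (11). ∎

### D. Exactness of the Linear Program

**Lemma 5:** *Suppose that $r\ge1$, $\|\bar u-\mathbf 1\|<\rho/2$, and $\|u_m\|<\rho/2$ for all $m$. Then the procedure of Section III-B produces a row permutation of $S$.*

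*Proof:* Put $x=Sz$. Since $B$ is injective, Problem (5) minimizes $\mathbf 1^Tx$ subject to $x\pm u_m\in\mathrm{cone}(S)$. Every feasible $x$ satisfies $x\ge\bar u$.

The points $x_m^\pm=\bar u\pm u_m$ are nonnegative and at distance less than $\rho$ from $\mathbf 1$. By (A2), $x=\bar u$ is feasible. Every optimal solution therefore has $Sz=\bar u$ and $Sh_m^\pm=x_m^\pm$.

A vector $c=S^Ty\in\mathcal P_w$ lies in $\mathcal F_m^\pm$ exactly when $y^Tx_m^\pm=0$. By Lemma 1(b), this holds exactly when $y$ is nonnegative and supported on the zero entries of $x_m^\pm$. Hence

$$\mathcal F_m^\pm=\mathrm{conv}\{S_k/\mu_k:\ \bar u_k\pm u_{mk}=0\}.$$

By the definition of $\bar u$, each $S_k/\mu_k$ occurs in at least one of these faces. These vectors span $\mathcal L$, so every extraction step succeeds and returns a new one. The final normalization multiplies $S_k/\mu_k$ by $\mu_k$, because $\sum_kS_k=\mathbf 1$. ∎

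### E. Completion of the Proof

*The first step.* Suppose that the data hull has exactly $K$ vertices. Their barycentric coordinates satisfy $S=V\hat S$, where the nonsingular matrix $V$ consists of $K$ columns of $S$. Hadamard's inequality gives $|\det V|\le1$. Lemma 1(c), applied to $Y=V^{-1}$, then shows that $V$ is a permutation matrix. So Step 1 is correct whenever it returns.

If $\rho\ge\sqrt{K-1}$, then (A1) holds and Step 1 does return. We may thus assume that $\delta<1$.

*The parameters.* Since $\rho^9=10^{18}K^4\ln^3F$,

$$\frac{130\kappa L_1^2}{\delta}\le\frac{130\cdot41^2\cdot7000^3\,K^4\ln^3F}{\rho^8}<0.075\rho<\frac\rho{13}. \tag{17}$$

Both intervals in (7) have length greater than $2$, so suitable integers exist and can be computed. Moreover, $L_1\le L_2\le\rho/12$, so Lemma 4 applies at both scales.

*The regret bound.* By Lemma 2, $0\le\tilde g_f^t\le g_f^t\le H$. We follow the standard argument [18]. From $p_f^{T+1}\le1$ we obtain

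$$\sum_t\ln(1+\eta\tilde g_f^t)\le\ln F+\sum_t\ln\big(1+\eta\,(\tilde g^t)^Tp^t\big).$$

Apply $v-v^2\le\ln(1+v)\le v$ for $v\ge0$, and divide by $\eta T$. Each of $\eta H^2$, $(\ln F)/(\eta T)$ and the rounding error is at most $1/(3K)$. Thus, for every $f$,

$$\frac1T\sum_tg_f^t\le\frac1T\sum_t(g^t)^Tp^t+\frac1K .$$

Multiply by $w_f^*$ and sum over $f$. Using $Kp^t\le w^t$ and Lemma 2, we find that every balanced $w^*$ satisfies

$$\frac1T\sum_t(g^t)^Tw^*\le(1+4L_1^2)(K+1)+1. \tag{18}$$

*A good iteration.* Let $D_1^t,D_2^t$ be the defects of the two runs in iteration $t$, and put $\Omega^t=D_1^t+4L_1^2D_2^t$.

Apply Lemma 3 to the $2T$ pairs supplied by Lemma 4, with coefficient $1$ at scale $L_1$ and $4L_1^2$ at scale $L_2$. For the resulting $w^*$, sum the inequalities (11) with the same coefficients and compare with (18). It follows that some $t$ satisfies

$$\Omega^t\le4\mathcal E(L_1)+16L_1^2\mathcal E(L_2)+8(1+4L_1^2)+4 .$$

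By (7), (17) and $L_1^{-2}\le\delta<1$,

$$4\mathcal E(L_1)\le4\Big(\frac1{40}+\frac1{40^2}\Big)\rho^2<0.11\rho^2,$$

$$16L_1^2\mathcal E(L_2)\le16\Big(\frac1{130}+\frac1{130^2}\Big)\rho^2<0.13\rho^2 .$$

Inequality (17) also gives $12+48L_1^2\le60L_1^2<0.01\rho^2$. Therefore

$$\Omega^t+16L_1^2<\rho^2/4. \tag{19}$$

Fix this $t$, and let $u_m$ and $\bar u$ refer to its first run. Both runs have the same $\mu$, so

$$\sum_{k:\,\mu_k>4}\mu_k\le D_2^t .$$

For $\mu_k>4$, inequality (10) gives $(1-\bar u_k)^2\le\max\{1,\bar u_k^2\}\le4L_1^2\mu_k$. Hence

$$\|\bar u-\mathbf 1\|^2\le D_1^t+4L_1^2D_2^t=\Omega^t<\rho^2/4 .$$

In particular $\bar u\neq0$, since $\rho^2<K$, and so $r\ge1$. Using (10) again,

$$\|u_m\|^2\le4L_1^2\max_k\mu_k\le4L_1^2(4+D_2^t)\le16L_1^2+\Omega^t<\rho^2/4 .$$

By Lemma 5, iteration $t$ stores a row permutation of $S$.

*Selection.* Every candidate is a column-stochastic matrix $\hat S=YS$, and $\det(\hat S\hat S^T)=(\det Y)^2\det(SS^T)$. By Lemma 1(c), the maximizing candidates are exactly the stored row permutations of $S$.

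*Running time.* Step 1 requires one LP per distinct column. Since $L_1,L_2\le\sqrt K$, the number $T$ is polynomial in $K$ and $F$. Each $p^t$ is obtained by normalizing products of at most $T$ rounded factors, so $w^t$ has polynomial bit length.

By Lemma 2, each search makes polynomially many moves. Finding a move takes $O(K+F)$ LPs over $\mathcal P_w$ and rational linear algebra, with norms compared after squaring. An optimal vertex of a rational polytope can be found in polynomial time [20].

The stored vectors, both in the search and in the extraction, are vertices of $\mathcal P_w$. Their bit lengths are therefore polynomially bounded independently of the preceding moves. Problem (5), the extraction and the determinant comparisons all have polynomial size. This completes the proof. ∎
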